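# A short proof of asymptotic normality for the smoothed change point estimator in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Broken-line models are widely used to locate a threshold in the effect of a covariate. Their likelihood has corners in the threshold parameter, which Zhou and Liang proposed to remove by kernel smoothing. In this paper, we give an elementary proof that the resulting estimator is consistent and asymptotically normal. The nonlinear part of the noise is bounded over the whole parameter space by one integral whose expectation tends to zero. Consistency, the rate and the limit law then follow from a single expansion, with no uniform law of large numbers, maximal inequality or analysis of the Hessian. The proof allows every bandwidth sequence tending to zero. It shows that the centered normal limit holds exactly when the mean of the score is $o(\sqrt n)$. This condition follows from Zhou and Liang's bandwidth rule and cannot be omitted.

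## 1. Introduction

The effect of an exposure on a response often changes at an unknown level of the exposure. The risk of myocardial infarction, for instance, appears to fall and then rise with alcohol intake. Motivated by such data, Zhou and Liang [13] studied a generalized linear model whose predictor consists of two lines meeting at an unknown change point. Following Horowitz [5], they replaced the indicator in the likelihood by a smooth function. Their main result, Proposition 1 of [13], is the asymptotic normality of the maximizer.

Several routes to results of this kind are known. Feder [2] treated least squares by deleting the observations near the change point and showing that the deletion is harmless; see also Launay, Philippe and Lamarche [8]. Küchenhoff and Wellisch [7] treated the unsmoothed maximum likelihood estimator in generalized linear models through the theory of Huber [6]. Das, Banerjee, Nan and Zheng [1] and Hahn, Banerjee and Sen [3] studied other smoothings of piecewise linear regression. The latter authors use empirical processes and the argmax theorem, with a smoothing parameter of order $o(n^{-1/2})$. Yang, Zhang and Zhang [12] work with a semismooth estimating equation. The argument in [13] combines a uniform comparison with the likelihood, a uniform law of large numbers, a general consistency theorem, convergence of the Hessian and a moment generating function calculation.

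The common difficulty is to control a random remainder uniformly in the change point. For concave criteria, Hjort and Pollard [4] showed that pointwise means and variances suffice, but the present criterion is not concave. We use instead the fact that the change point is a scalar. The troublesome remainder has the form $\int_0^tG_n(v)\,dv$, and for all $t$ simultaneously

$$
\Big|\int_0^tG_n(v)\,dv\Big|\le(1+nt^2)\int_{-\infty}^{\infty}\frac{|G_n(v)|}{1+nv^2}\,dv. \tag{1.1}
$$

The last integral is controlled by pointwise variances, and the curvature of the criterion absorbs the factor $1+nt^2$. Inequality (1.1) is a weighted form of the familiar bound on a function by the integral of its derivative; we have not seen it used for this problem. The final step, from an expansion to the limit law by completing the square, is standard (Pollard [10], Sherman [11], Newey and McFadden [9]).

Section 2 states the result and compares its conditions with those of [13]. Section 3 covers random covariates and the unsmoothed estimator. Section 4 treats the bandwidth, and Section 5 contains a discussion. The complete proof of the main result is in Appendices A and B.

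## 2. The estimator of the change point and its asymptotic properties

Let $Y_1,\dots,Y_n$ be independent, with densities in a nondegenerate exponential family

$$
f(y;\theta)=c(y)\exp\{\theta y-b(\theta)\}. \tag{2.1}
$$

For $\delta=(\beta_0,\beta_1,\beta_2,\tau)^\top$, put

$$
\eta(x;\delta)=\beta_0+\beta_1x+\beta_2(x-\tau)_+. \tag{2.2}
$$

The natural parameter of $Y_i$ is $\theta_i^0=\eta(x_i;\delta^0)$, where $\beta_2^0\ne0$. For now the covariates $x_i$ are nonrandom; they may depend on $n$.

Given a smoothing function $K$ and positive bandwidths $h_n\to0$, the estimator $\hat\delta$ is any measurable maximizer, over a parameter set $\Theta$, of

$$
Q_n(\delta)=\sum_{i=1}^n\{Y_i\theta_i(\delta)-b(\theta_i(\delta))\},\qquad
\theta_i(\delta)=\beta_0+\beta_1x_i+\beta_2(x_i-\tau)K\Big(\frac{x_i-\tau}{h_n}\Big). \tag{2.3}
$$

Define

$$
S_n=\nabla Q_n(\delta^0),\qquad \Sigma_n=\operatorname{cov}S_n,\qquad J_n=-\nabla^2Q_n(\delta^0),
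$$

$$
Z_n=n^{-1/2}S_n,\qquad B_n=EZ_n.
$$

The vector $B_n$ measures the bias caused by smoothing. Let $\Sigma_n^{1/2}$ be any square matrix with $\Sigma_n^{1/2}(\Sigma_n^{1/2})^\top=\Sigma_n$, and put $V_n=\Sigma_n^{-1/2}J_n(\Sigma_n^{-1/2})^\top$. We assume the following.

**(R)** $\Theta$ is compact and has $\delta^0$ as an interior point. The $x_i$ lie in a compact set $\mathcal X$, and $\eta$ maps $\mathcal X\times\Theta$ into the interior of the natural parameter space.

**(K)** $K$ is twice differentiable, $K(-\infty)=0$, $K(\infty)=1$, $wK'(w)\to0$ as $|w|\to\infty$, and $w^2K''(w)$ is bounded.

**(D)** $\displaystyle\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\ n^{-1}\#\{i\le n:|x_i-\tau^0|<\epsilon\}=0$.

**(I)** $\Sigma_n/n\to\Sigma$, a positive definite matrix.

**Proposition 1** (Asymptotic normality). *Under (R), (K), (D) and (I), the estimator $\hat\delta$ is consistent, and*

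$$
\sqrt n(\hat\delta-\delta^0)=\Sigma^{-1}Z_n+o_p(1+|B_n|),\qquad Z_n-B_n\xrightarrow{D}N(0,\Sigma). \tag{2.4}
$$

*Consequently,*

$$
\sqrt n(\hat\delta-\delta^0)\xrightarrow{D}N(0,\Sigma^{-1}) \tag{2.5}
$$

*holds if and only if $B_n\to0$. If also $V_n\to I_4$ in probability, then (2.5) is equivalent to*

$$
\Sigma_n^{-1/2}J_n(\hat\delta-\delta^0)\xrightarrow{D}N(0,I_4). \tag{2.6}
$$

Statements (2.5) and (2.6) are the two conclusions of Proposition 1 of [13]. The assumptions compare as follows.

- Condition (R) spells out their assumption (i) of bounded covariates and the regularity used in their appendices. Its last clause is automatic for normal, binary and Poisson responses.
- Condition (K) follows from their conditions on $K$, including the derivative bounds (a) and (b) in their Appendix B.
- Condition (D) is weaker than their assumption (ii), that $P(|X_n-\tau^0|<\epsilon)\to0$ for some $\epsilon>0$. Condition (I) is theirs.
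- Their condition (II) requires the normed Hessian to converge uniformly on neighborhoods of $\delta^0$, under both the true law and local alternatives. We use it only at $\delta^0$, under the true law, and only for (2.6), in which $J_n$ appears.
- Their conditions (iii) and (III), and their limits for the moments of the design, are not used.

The bandwidth needs a comment. Section 2 of [13] asks only that $h_n\to0$, and the proposition there refers to unspecified regularity conditions. Section 4 of [13] adds a rule for choosing $h_n$. We show in Section 4 that this rule gives $B_n\to0$, whereas the conclusion can fail if one assumes only $h_n\to0$. Since $B_n\to0$ is necessary, Proposition 1 covers every bandwidth sequence for which their conclusion is true.

## 3. Some extensions

Suppose that the covariates $X_i\in\mathcal X$ are random and that the model holds conditionally on them. We then compute $\Sigma_n$ and $B_n$ conditionally.

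**Corollary 1.** *Assume (R) and (K), and let (I) hold in probability with $\Sigma$ nonrandom. Suppose either that $P(|X_n-\tau^0|<\epsilon)\to0$ for some $\epsilon>0$, or that the $X_i$ are independent and identically distributed with no atom at $\tau^0$. Then Proposition 1 holds, with $B_n\to0$ understood in probability.*

*Proof.* In the first case, the fraction of covariates within $\epsilon$ of $\tau^0$ has mean tending to zero. In the second, (D) holds almost surely by the strong law. In both, every subsequence has a further subsequence along which (D) and (I) hold almost surely. Apply Proposition 1 conditionally along it.

By bounded convergence, consistency and (2.4) hold unconditionally. Moreover, the conditional characteristic function of $Z_n-B_n$ tends in probability to that of $N(0,\Sigma)$. By (2.4), statement (2.5) forces $B_n=O_p(1)$. Whenever $B_n=O_p(1)$,

$$
E\exp\{\mathrm i\lambda^\top\Sigma\sqrt n(\hat\delta-\delta^0)\}=e^{-\lambda^\top\Sigma\lambda/2}\,E\exp(\mathrm i\lambda^\top B_n)+o(1).
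$$

Thus (2.5) is equivalent to $B_n\to0$ in probability. The equivalence with (2.6) is proved as in Appendix B. □

The first case is assumption (ii) of [13]. The second includes the uniform design of their simulations, which does not satisfy (ii).

The same proof gives the limit law of the ordinary maximum likelihood estimator, a result of the type obtained in [7].

**Corollary 2.** *Under (R), (K), (D) and (I), any measurable maximizer over $\Theta$ of the unsmoothed likelihood satisfies (2.5).*

*Proof.* In the Appendices take $\psi(s)=s_+$ and $K(s)=\psi'(s)=I(s>0)$, and define $S_n$ by (A.5). Then $\psi$ is still an integral of $\psi'$, and (A.1) and (A.2) hold. So does (A.3), because $k_i(v)=0$ unless $|s_i|\le|v|$. Smoothness of $K$ is used nowhere else. The limit $\Sigma$ is unchanged by (A.1) and (A.2), and now $B_n=0$. □

## 4. Bandwidth issues

The kernels in [13] have a finite order $m\ge1$, which presupposes the moment condition in the next statement.

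**Proposition 2** (Choice of bandwidth). *In the setting of Proposition 1 or Corollary 1, suppose that $\int|w|^m|K'(w)|\,dw<\infty$ for some $m\ge1$. Each of the following implies $B_n\to0$ (in probability, for random covariates):*

(a) *$h_n=O(n^{-1/2})$;*

(b) *$h_n=O(n^{-1/(2m)})$, and for some $\epsilon>0$ the number of covariates within $\epsilon$ of $\tau^0$ stays bounded;*

(c) *$h_n=o(n^{-1/4})$, $m\ge2$, and the covariates are independent with a common bounded density.*

*Proof.* Put $\kappa(w)=|w|\,|K(w)-I(w>0)|$. By (A.4) and (A.5) below,

$$
|B_n|\le C\sqrt n\,h_n\cdot\frac1n\sum_{i=1}^n\kappa\Big(\frac{x_i-\tau^0}{h_n}\Big). \tag{4.1}
$$

Since $|K(w)-I(w>0)|\le\int_{|v|\ge|w|}|K'(v)|\,dv$, the function $\kappa$ is bounded and is $o(|w|^{1-m})$ at infinity. By Fubini's theorem it is integrable when $m\ge2$. The average in (4.1) is therefore $o(1)$ by (D), which proves (a). It is $O(1/n)+o(h_n^{m-1})$ in case (b), and it has expectation $O(h_n)$ in case (c). □

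The rule in [13] is $h_n\ll\min_{i\ne j}|x_i-x_j|$. For $n$ distinct bounded covariates this forces $h_n=O(1/n)$, so (a) applies. It also applies to the values $n^{-2}$ and $n^{-3}$ used in their numerical work.

**Example.** The condition $h_n\to0$ alone is insufficient. Take normal responses with unit variance, $\delta^0=(0,0,1,0)^\top$, and a closed ball $\Theta$ of radius $1/2$ about $\delta^0$. Let $x_i$ cycle through $-2,-1,1,2$, let $K=\Phi$ be the standard normal distribution function, and put $h_n=4(\log n)^{-1/2}$.

The design is periodic and avoids a neighborhood of $\tau^0$, so the design conditions of [13] hold. Condition (I) holds because there are two design points on each side of $\tau^0$. For their condition (II), write

$$
-\frac1n\nabla^2Q_n(\delta)=\frac1n\sum_i\nabla\theta_i(\delta)\nabla\theta_i(\delta)^\top-\frac1n\sum_i\{Y_i-\theta_i(\delta)\}\nabla^2\theta_i(\delta).
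$$

On any ball of radius $O(n^{-1/2})$ about $\delta^0$, the first term tends uniformly to $\Sigma$. In the second, $\nabla^2\theta_i(\delta)$ is bounded and depends on $i$ only through the four design points. Chebyshev's inequality for the four group means shows that this term is uniformly $o_p(1)$, under $\delta^0$ and under local alternatives. Thus (II) holds.

However, the first coordinate of $B_n$ is

$$
n^{-1/2}\sum_i|x_i|\,\Phi(-|x_i|/h_n)\ \ge\ \sqrt n\,\Phi(-2/h_n)=n^{3/8+o(1)}.
$$

By Proposition 1, both (2.5) and (2.6) fail.

## 5. Discussion

The proof separates a random question from a deterministic one. The random question is settled by (1.1) and a variance computation. The deterministic one is whether the criterion is curved enough, and it reduces to the fact that two points determine a line. Both answers hold on all of $\Theta$, so consistency and the rate need no preliminary arguments of their own. The only central limit theorem required is Lyapunov's.

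Corollary 2 shows that smoothing is not what produces the normal limit. Its benefit is computational, and its cost to first order is the shift $\Sigma^{-1}B_n$ in (2.4). Proposition 2 shows that this shift is negligible for bandwidths much larger than those used in [13].

## Appendix A: Proof of consistency

Throughout, $n$ is large, sums run over $i\le n$, and $C$ denotes positive constants that do not depend on $n$, $i$, $\delta$ or $v$. Suppressing the index $n$, write

$$
s_i=x_i-\tau^0,\qquad \psi(s)=sK(s/h_n),\qquad k_i(v)=\psi'(s_i)-\psi'(s_i-v).
$$

We first record what is needed about $K$. With $w=s/h_n$,

$$
\psi'(s)=K(w)+wK'(w),\qquad s\psi''(s)=2wK'(w)+w^2K''(w).
$$

By (K), these two functions and $K$ are bounded. Also, $K(s/h_n)$ and $\psi'(s)$ tend to $I(s>0)$ uniformly on $|s|\ge\epsilon$, for each $\epsilon>0$. Separating the terms with $|s_i|<2\epsilon$ and using (D), we obtain

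$$
a_n:=\frac1n\sum|K(s_i/h_n)-I(s_i>0)|\to0, \tag{A.1}
$$

and, for every sequence $r_n\to0$,

$$
\frac1n\sum|\psi'(s_i)-I(s_i>0)|\to0,\qquad \frac1n\sum\sup_{|v|\le r_n}k_i(v)^2\to0. \tag{A.2}
$$

Moreover,

$$
|s_ik_i(v)|\le C|v|. \tag{A.3}
$$

This is clear if $|s_i|\le2|v|$. Otherwise $k_i(v)=v\psi''(\xi)$ with $|\xi|\ge|s_i|/2$, and we use the bound on $\xi\psi''(\xi)$.

Likewise $\psi(s)\to s_+$ uniformly on bounded sets, so $\theta_i(\delta)-\eta(x_i;\delta)\to0$ uniformly in $i$ and $\delta\in\Theta$. By (R), all these predictors lie in one compact interval inside the interior of the natural parameter space. On that interval $b''$ is continuous, $1/C\le b''\le C$, and the third absolute moments of (2.1) are bounded.

The residuals $e_i=Y_i-b'(\theta_i(\delta^0))$ therefore have bounded variances, and

$$
|Ee_i|\le C|s_i|\,|K(s_i/h_n)-I(s_i>0)|. \tag{A.4}
$$

In terms of the bounded vectors $z_i=(1,x_i,\psi(s_i),-\beta_2^0\psi'(s_i))^\top$,

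$$
S_n=\sum e_iz_i,\qquad \Sigma_n=\sum b''(\theta_i^0)z_iz_i^\top. \tag{A.5}
$$

Hence $|ES_n|\le Cna_n$, and Chebyshev's inequality gives $S_n=o_p(n)$.

For $\delta\in\Theta$, put

$$
u=\sqrt n(\delta-\delta^0),\qquad t=\tau-\tau^0,\qquad \Delta_i=\theta_i(\delta)-\theta_i(\delta^0).
$$

Taylor's formula for $b$ gives

$$
Q_n(\delta)-Q_n(\delta^0)=\sum e_i\Delta_i-D_n(\delta),\qquad D_n(\delta)=\tfrac12\sum b''(\theta_i^*)\Delta_i^2, \tag{A.6}
$$

with $\theta_i^*$ between $\theta_i(\delta^0)$ and $\theta_i(\delta)$. Since $\int_0^tk_i(v)\,dv=\psi(s_i-t)-\psi(s_i)+t\psi'(s_i)$, we also have

$$
\Delta_i=z_i^\top(\delta-\delta^0)+R_i,\qquad R_i=\beta_2\int_0^tk_i(v)\,dv-(\beta_2-\beta_2^0)\,t\,\psi'(s_i). \tag{A.7}
$$

The two lemmas below treat the two terms of (A.6).

**Lemma A.1.** *There are random variables $\varepsilon_n=o_p(1)$ such that*

$$
\Big|\sum e_i\Delta_i-u^\top Z_n\Big|\le\varepsilon_n(1+|u|^2)\qquad\text{for all }\delta\in\Theta.
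$$

*Proof.* The left side is $|\sum e_iR_i|$. The last coordinate of $S_n$ is $-\beta_2^0\sum e_i\psi'(s_i)$, so the second term of $R_i$ contributes at most $C|u|^2|S_n|/n$.

For the first term, note that $\beta_2$ is bounded, and split $e_i$ into $Ee_i$ and $Y_i-EY_i$. By (A.3) and (A.4), $|\sum(Ee_i)k_i(v)|\le Cna_n|v|$. The means thus contribute at most $Ca_nnt^2\le Ca_n|u|^2$.

There remains $\int_0^tG_n(v)\,dv$, where $G_n(v)=\sum(Y_i-EY_i)k_i(v)$. On the range of integration $1+nv^2\le1+|u|^2$, so

$$
\Big|\int_0^tG_n(v)\,dv\Big|\le(1+|u|^2)W_n,\qquad W_n=\int_{-\infty}^\infty\frac{|G_n(v)|}{1+nv^2}\,dv.
$$

By independence, $E|G_n(v)|\le C\{\sum k_i(v)^2\}^{1/2}$. Fubini's theorem and the substitution $v=w/\sqrt n$ give

$$
EW_n\le C\int_{-\infty}^\infty\Big\{\frac1n\sum k_i(w/\sqrt n)^2\Big\}^{1/2}\frac{dw}{1+w^2}.
$$

The expression in braces is bounded, and by (A.2) it tends to zero for each $w$. Hence $EW_n\to0$ by dominated convergence. Take $\varepsilon_n=C(|S_n|/n+a_n+W_n)$. □

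**Lemma A.2.** (a) *For every $r_n\to0$, $D_n(\delta)=\frac12u^\top\Sigma u+o(1)|u|^2$ uniformly on $|\delta-\delta^0|\le r_n$.*

(b) *There is $\gamma>0$ such that $D_n(\delta)\ge\gamma|u|^2$ for all $\delta\in\Theta$ and all large $n$.*

*Proof.* (a) On this ball, (A.2) and (A.7) give $\sum R_i^2=o(1)|u|^2$, and $b''(\theta_i^*)-b''(\theta_i^0)\to0$ uniformly. Also $\sum\{z_i^\top(\delta-\delta^0)\}^2\le C|u|^2$. By the Cauchy–Schwarz inequality and (A.5),

$$
2D_n(\delta)=u^\top(\Sigma_n/n)u+o(1)|u|^2.
$$

Now apply (I).

(b) Otherwise there are $\delta_n\ne\delta^0$ with $D_n(\delta_n)/(n|\delta_n-\delta^0|^2)\to0$ along a subsequence. By compactness we may assume that $\delta_n\to\delta^*\in\Theta$, and that the empirical distribution of the $x_i$ converges weakly to some $F$. Part (a) and the positive definiteness of $\Sigma$ show that $\delta^*\ne\delta^0$. Since $\Theta$ is bounded and $b''\ge1/C$,

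$$
\int\{\eta(x;\delta^*)-\eta(x;\delta^0)\}^2\,dF(x)=\lim\frac1n\sum\{\theta_i(\delta_n)-\theta_i(\delta^0)\}^2=0.
$$

So the two broken lines agree on the support of $F$.

By (D), $F$ has no atom at $\tau^0$. Hence (A.1), (A.2) and (A.5) give

$$
\Sigma=\int b''(\eta(x;\delta^0))\,z(x)z(x)^\top dF(x),\qquad z(x)=\big(1,\ x,\ (x-\tau^0)_+,\ -\beta_2^0I(x>\tau^0)\big)^\top.
$$

For every real $p$, both $(x-p)I(x>\tau^0)$ and $(x-p)I(x\le\tau^0)$ are nontrivial linear combinations of the coordinates of $z(x)$. As $\Sigma$ is positive definite, neither vanishes $F$-almost everywhere. The support of $F$ therefore contains two points strictly on each side of $\tau^0$.

We finish with the usual identification argument for segmented lines (compare Feder [2]). No three of the four corresponding points on the graph of $\eta(\cdot;\delta^0)$ are collinear, because $\beta_2^0\ne0$. So the left piece of $\eta(\cdot;\delta^*)$ passes through the first two, and the right piece through the last two. The two broken lines thus have the same left line and the same right line. This gives $\delta^*=\delta^0$, a contradiction. □

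**Proposition A.1** (Consistency). *Let $\hat u=\sqrt n(\hat\delta-\delta^0)$. With probability tending to one, $|\hat u|\le1+2|Z_n|/\gamma$. In particular, $\hat\delta\to\delta^0$ in probability.*

*Proof.* On the event $\varepsilon_n\le\gamma/2$, (A.6) and the two lemmas give

$$
0\le Q_n(\hat\delta)-Q_n(\delta^0)\le|\hat u||Z_n|+\tfrac\gamma2(1+|\hat u|^2)-\gamma|\hat u|^2.
$$

Thus $|\hat u|^2\le1+2|\hat u||Z_n|/\gamma$, which implies the bound. Consistency follows because $Z_n=o_p(\sqrt n)$. □

## Appendix B: Proof of asymptotic normality

*Proof of Proposition 1.* We have $Z_n-B_n=n^{-1/2}\sum(Y_i-EY_i)z_i$. The vectors $(Y_i-EY_i)z_i$ are independent and centered, with bounded third absolute moments. By (I) and Lyapunov's theorem, applied to each linear combination, $Z_n-B_n\xrightarrow{D}N(0,\Sigma)$.

Put

$$
\rho_n=1+|B_n|,\qquad \bar u=\Sigma^{-1}Z_n,\qquad \bar\delta=\delta^0+\bar u/\sqrt n.
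$$

Then $\bar u=O_p(\rho_n)$, and $\hat u=O_p(\rho_n)$ by Proposition A.1. Since $\rho_n=o(\sqrt n)$, there is $r_n\to0$ such that, with probability tending to one, both $\hat\delta$ and $\bar\delta$ lie in $\Theta$ and within $r_n$ of $\delta^0$. At each of these two points, (A.6) and Lemmas A.1 and A.2(a) give

$$
Q_n(\delta)-Q_n(\delta^0)=u^\top Z_n-\tfrac12u^\top\Sigma u+o_p(\rho_n^2).
$$

Subtracting,

$$
0\le Q_n(\hat\delta)-Q_n(\bar\delta)=-\tfrac12(\hat u-\bar u)^\top\Sigma(\hat u-\bar u)+o_p(\rho_n^2).
$$

Hence $\hat u-\bar u=o_p(\rho_n)$. This proves (2.4), and (2.5) follows when $B_n\to0$.

Conversely, assume (2.5). By (2.4), $B_n=O_p(1)+o_p(|B_n|)$, so $B_n$ is bounded. Then both $\Sigma\hat u$ and $\Sigma\hat u-B_n$ converge in law to $N(0,\Sigma)$, which forces $B_n\to0$.

Finally, let $A_n=n^{-1/2}\Sigma_n^{1/2}$. The definition of $V_n$ gives

$$
\Sigma_n^{-1/2}J_n(\hat\delta-\delta^0)=V_nA_n^\top\hat u.
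$$

By (I), the sequence $A_n$ is bounded, and each limit point $A$ satisfies $AA^\top=\Sigma$. Such an $A$ is invertible, and $A^\top\Sigma^{-1}A=I_4$. When $V_n\to I_4$ in probability, Slutsky's theorem along subsequences shows that (2.5) and (2.6) are equivalent. □
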